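# Two-Register Sketching for Low-Memory Dynamic Optimization with Analytic Time Stepping

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adjoint method reads the $N$ states of a dynamic optimization problem in reverse order. Low-rank sketching stores them cheaply only if the trajectory has small numerical rank. Checkpointing needs no such structure, but with a fixed number $k$ of stored states it takes order $N^{1+1/k}$ time steps. This paper shows that analytic time stepping escapes both restrictions. We superpose the whole checkpoint stack in two vectors, using a small coupling parameter, and remove the resulting error by extrapolation.

Suppose that the steps and costs are holomorphic in a tube around the trajectory, and that products of Jacobians grow at most exponentially there. For every $\eta\in(0,1]$, we compute the gradient to accuracy $\varepsilon$ with $\mathcal O(\kappa^\eta N(\log N)^{2+\eta})$ steps and four state-length vectors of $\mathcal O(w/\eta)$ bits per entry. Here $w$ is logarithmic in the problem size, the total growth, and $1/\varepsilon$, while $\kappa$ is the transient growth times the ratio of state size to tube radius. The analysis includes rounding errors. Under a further Lipschitz condition, gradient descent saves a factor $\log N$ per iteration. We bound $\kappa$ independently of mesh, time step, and horizon for contractive linear schemes. We do the same for implicit Euler discretizations of the Navier–Stokes equations, along $H^1$-bounded trajectories and under a mesh-independent step restriction.

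**Key words.** PDE-constrained optimization, adjoint equation, sketching, checkpointing, catalytic computation, extrapolation, Navier–Stokes equations

**AMS subject classifications.** 49M37, 65B05, 65Y20, 68Q25, 90C30

## 1. Introduction

In this paper, we ask how much memory is needed to differentiate the discrete-time dynamic optimization problem

$$
\underset{\mathbf u_n\in\mathbb R^M,\ \mathbf z_n\in\mathbb R^m}{\text{minimize}}\ \sum_{n=1}^N f_n(\mathbf u_{n-1},\mathbf u_n,\mathbf z_n)
\quad\text{subject to}\quad c_n(\mathbf u_{n-1},\mathbf u_n,\mathbf z_n)=\mathbf 0,\quad n=1,\dots,N, \tag{1.1}
$$

with a given initial state $\mathbf u_0$. In flow control and waveform inversion, the state dimension $M$ is so large that only a few states fit in memory. A simulation needs just the current state. The adjoint equation needs all of them, last to first. The ideal is a gradient that costs about as much as a simulation, in both storage and time.

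### 1.1. Storage versus recomputation

Muthukumar, Kouri, and Udell [19] approach this ideal by sketching the $M\times N$ state matrix. Their method takes $\mathcal O(N)$ steps and stores $\mathcal O(r(M+N))$ numbers, where the rank $r$ grows until the gradient is accurate enough. Later work treats nonsmooth objectives [1] and uses incremental decompositions [16]. As [19] notes, full rank may be required in the worst case. Transport and wave propagation are the typical obstacles.

Checkpointing makes no assumption on the trajectory. Griewank [11] showed that $\mathcal O(\log N)$ stored states and $\mathcal O(N\log N)$ steps suffice. The optimal schedule with $k$ checkpoints takes $\tau N-\binom{k+\tau}{k+1}$ forward steps, where $\tau$ is the least integer with $\binom{k+\tau}{k}\ge N$ [12, Prop. 1]. For fixed $k$, this is of order $N^{1+1/k}$. Lossy compression [10] makes room for more checkpoints [15], but their errors pass into the gradient. In such schemes, accuracy $\varepsilon$ generally takes about $\log(1/\varepsilon)$ bits per entry of *each* checkpoint.

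A third approach runs the dynamics backward [7, 9]. It needs invertible steps, and dissipation makes it unstable. The lost digits can be saved [17], but that buffer grows linearly with the number of steps at a fixed loss per step.

### 1.2. Sketching the checkpoint stack

We sketch the stack of checkpoints instead of the state matrix. A new checkpoint is added to a small multiple $t$ of an old one, and the old one is recovered later by subtraction. The contaminated checkpoints are used as if they were correct, so one backward sweep gives a wrong gradient. However, the error is analytic in $t$ and vanishes at $t=0$. A few sweeps with different $t$ determine the true gradient to high accuracy.

The table compares the costs, up to constants. Here $w$ is the word length defined in (4.2). It is $\mathcal O(\log(MN/\varepsilon))$ for stable problems with polynomially bounded data. The last row is Corollary 4.6, for fixed $\eta>0$ and bounded $\kappa$.

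| method | bits per state entry | time steps | requires |
|---|---|---|---|
| rank-$r$ sketch [19] | $rw$ | $N$ | low rank |
| $k$ checkpoints, $k$ fixed [12] | $kw$ | $N^{1+1/k}$ | |
| logarithmic checkpointing [11] | $w\log N$ | $N\log N$ | |
| this paper | $w$ | $N(\log N)^{2+\eta}$ | analytic steps and costs |

We count bits because a real number of unlimited precision could hold the entire trajectory. For stable problems with $M$ and the data polynomial in $N$, nearly linear time now takes $\mathcal O(\log N+\log(1/\varepsilon))$ bits per entry, where checkpointing takes essentially the product of these two terms. To our knowledge, this is the first method with nearly linear time and a constant number of state vectors that needs neither low rank, nor invertible steps, nor regularity in time.

The ingredients have a history. Updating one register by a function of another, and undoing the update by recomputation, is standard in reversible computing [3, 9]. Computing in occupied registers goes back to Ben-Or and Cleve [2] and underlies catalytic computation [5, 18]. Removing unwanted terms by interpolation in a parameter is due to Bini [4]. The closest idea is that of Cook and Mertz [6], who combine such interpolation with register reuse to evaluate trees over finite fields. For self-adjoint wave problems, [13] saves memory by superposing scaled forward and adjoint fields. Our construction uses one parameter for the whole recursion, so the number of sweeps does not compound over its levels. It also applies to nonlinear time steps that are available only as inexact subroutines.

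The result is asymptotic. We have not optimized the constants, report no experiments, and do not claim a gain over [12] in double precision. The method needs upper bounds on the constants in our assumptions. It does not cover nonanalytic features such as flux limiters. We do not know whether its logarithmic factors are necessary.

### 1.3. Outline

Section 2 fixes the notation and cost model. Section 3 describes the sketch. Section 4 proves the error and cost bounds and applies them to optimization. Section 5 verifies the regularity assumptions for linear evolution equations and incompressible flow.

## 2. Problem formulation

Throughout, $N\ge4$ and logarithms are to base 2. We write $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the Euclidean and maximum norms, and $\mathsf d_i$ for the derivative with respect to the $i$th argument.

### 2.1. The reduced problem

As in [19], we assume that the $n$th constraint defines a continuously differentiable step $\mathbf u_n=S_n(\mathbf u_{n-1},\mathbf z_n)$. For implicit schemes, $S_n$ is the solution branch followed by the solver. Let $\bar{\mathbf u}_n$ be the states generated by the control $\mathbf Z=(\mathbf z_1,\dots,\mathbf z_N)$, and put $\varphi_n(\mathbf u,\mathbf z):=f_n(\mathbf u,S_n(\mathbf u,\mathbf z),\mathbf z)$. The reduced objective is

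$$F(\mathbf Z)=\sum_{n=1}^N\varphi_n(\bar{\mathbf u}_{n-1},\mathbf z_n).$$

Until subsection 4.4, the control is fixed and suppressed from the notation.

### 2.2. Adjoints at inexact states

Let $\mathbf A_n=\mathsf d_1S_n$, $\mathbf B_n=\mathsf d_2S_n$, $\mathbf a_n=\mathsf d_1\varphi_n$, and $\mathbf b_n=\mathsf d_2\varphi_n$, regarded as functions of the state. For any sequence $\mathbf V=(\mathbf v_0,\dots,\mathbf v_{N-1})$, set $\boldsymbol\lambda_N=\mathbf 0$ and, for $n=N,\dots,1$,

$$
\mathbf g_n=\mathbf b_n(\mathbf v_{n-1})+\mathbf B_n(\mathbf v_{n-1})^\top\boldsymbol\lambda_n,\qquad
\boldsymbol\lambda_{n-1}=\mathbf a_n(\mathbf v_{n-1})+\mathbf A_n(\mathbf v_{n-1})^\top\boldsymbol\lambda_n. \tag{2.1}
$$

We write $G(\mathbf V):=(\mathbf g_1,\dots,\mathbf g_N)$. By the chain rule, $G(\bar{\mathbf u}_0,\dots,\bar{\mathbf u}_{N-1})=\nabla F(\mathbf Z)$.

### 2.3. Cost model

At precision $p$, we have two deterministic routines whose inputs and outputs have entries in $2^{-p}\mathbb Z$. The routine $\mathtt{Step}_n(\mathbf v)$ approximates $S_n(\mathbf v)$. The routine $\mathtt{Adjoint}_n(\mathbf v,\boldsymbol\lambda)$ approximates the two right-hand sides of (2.1). We denote rounding to this grid by $\operatorname{rd}$.

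Time is the number of calls to these routines. Storage is the number of bits held outside them. Their internal workspace is common to all adjoint methods and is reused between calls.

## 3. Low-memory representation of a stack

Fix an integer radix $2\le d\le N$ and put $h:=\lceil\log_dN\rceil$. For $0<n<N$, let $e(n)$ be the largest $e$ such that $d^e$ divides $n$. Obtain $\pi(n)$ by replacing the last nonzero base-$d$ digit of $n$ with zero. Put $e(0):=h$.

The parent map $\pi$ makes $\{0,\dots,N-1\}$ a tree with root $0$. The subtree of $n$ is

$$[\,n,\ n+d^{e(n)})\cap\{0,\dots,N-1\}. \tag{3.1}$$

The function $e$ strictly decreases along every path from the root, so the depth is at most $h$. Ordinary checkpointing would store one state for each node of the current path.

Given a growth rate $\gamma\ge0$, define the weights $\omega_n:=2^{-\lceil\gamma d^{e(n)}\rceil}$. For a coupling parameter $t$, define the *sketched states* by $\mathbf x_0:=\mathbf u_0$, $\mathbf x_{\pi(0)}:=\mathbf 0$, and

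$$
\mathbf x_n(t):=\big(S_n\circ\cdots\circ S_{\pi(n)+1}\big)\big(\mathbf x_{\pi(n)}(t)\big)+t\,\omega_n\,\mathbf x_{\pi(\pi(n))}(t). \tag{3.2}
$$

At node $n$, the sketch consists of just the pair $(\mathbf x_n,\mathbf x_{\pi(n)})$.

### 3.1. Reconstruction

Algorithm 3.1 moves the sketch along an edge of the tree. We take $t=i2^{-s}$ for positive integers $i$ and $s$. The arithmetic in lines 6 and 8 is exact, so the registers carry more digits than the routines do.

**Algorithm 3.1** Stack sketch.

**Input:** Radix $d$, rate $\gamma$, precision $p$, and coupling $t$
**Storage:** Registers $\mathbf X,\mathbf Y$ and a work vector $\mathbf v$, each of length $M$

```
1: function Advance(c)
2:     v ← rd(X)
3:     for l ← π(c)+1 to c do v ← Step_l(v)
4:     return v
5: function Push(c)                      Move from π(c) to c
6:     Y ← Advance(c) + t ω_c Y;  swap X and Y
7: function Pop(c)                       Move from c to π(c)
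8:     swap X and Y;  Y ← (Y − Advance(c)) / (t ω_c)
```

Let $\hat{\mathbf x}_n$ be the computed counterpart of (3.2). That is, $\hat{\mathbf x}_0=\operatorname{rd}(\mathbf u_0)$, and each $S_l$ is replaced by $\mathtt{Step}_l\circ\operatorname{rd}$.

**Lemma 3.1.** *Start at the root with $(\mathbf X,\mathbf Y)=(\hat{\mathbf x}_0,\mathbf 0)$. After any walk in the tree that ends at $n$, the registers hold exactly $(\hat{\mathbf x}_n,\hat{\mathbf x}_{\pi(n)})$. Their entries have at most $p+h(s+1)+2\gamma N$ fractional bits.*

*Proof.* Suppose that the claim holds at $\pi(c)$. Then `Push` produces $(\hat{\mathbf x}_c,\hat{\mathbf x}_{\pi(c)})$ by definition. In `Pop`, the call to `Advance` has the same input as in `Push`, and hence the same output. The subtraction leaves exactly $t\omega_c\hat{\mathbf x}_{\pi(\pi(c))}$, so the division is exact and restores the registers.

A push to $c$ adds at most $s+\lceil\gamma d^{e(c)}\rceil$ fractional bits. Along a path, the values $e(c)$ are distinct and less than $h$. Finally, $\sum_{e<h}d^e\le2d^{h-1}<2N$. ∎

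### 3.2. Intuition

Take $N=8$, $d=2$, and $\gamma=0$. The path to the last node is $0,4,6,7$, and

$$
\mathbf x_4=\bar{\mathbf u}_4,\qquad \mathbf x_6=S_6(S_5(\mathbf x_4))+t\mathbf u_0,\qquad \mathbf x_7=S_7(\mathbf x_6)+t\mathbf x_4 .
$$

The pair $(\mathbf x_7,\mathbf x_6)$ determines first $\mathbf x_4$ and then $\mathbf u_0$, using only forward steps.

Each checkpoint costs about $s$ extra bits per entry and perturbs the states by about $2^{-s}$. Rounding every checkpoint to $s$ bits would have the same price and a similar error. The difference is that rounding error is an irregular function of the grid size, whereas the error in (3.2) is analytic in $t$. With $q$ values of $t$, extrapolation reduces it to roughly $2^{-sq}$. Thus the accuracy can be bought with sweeps instead of bits.

## 4. Stack sketching for dynamic optimization

We first state the gradient algorithm and our assumptions. We then bound the coupling error and the rounding error separately, and combine them.

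### 4.1. Computing a gradient from the sketch

Algorithm 4.1 traverses the tree and applies (2.1) to the sketched states. It then extrapolates to $t=0$ with integer weights.

**Algorithm 4.1** Gradient by extrapolated sweeps.

**Input:** Control $\mathbf Z$ and parameters $d,\gamma,p,s,q$
**Output:** Approximation to $\nabla F(\mathbf Z)$
**Storage:** Four vectors $\mathbf X,\mathbf Y,\mathbf v,\boldsymbol\lambda$ of length $M$, and $\mathcal O(mN)$ numbers

```
 1: function Visit(n)
 2:     for each child c of n, in decreasing order, do
 3:         Push(c);  Visit(c);  Pop(c)
 4:     (g_{n+1}, λ) ← Adjoint_{n+1}(rd(X), λ)
 5: function Sweep(Z, t)
 6:     (X, Y, λ) ← (rd(u_0), 0, 0)
 7:     Visit(0)
 8:     return (g_1, ..., g_N)
 9: function Gradient(Z)
10:     return Σ_{i=1..q} (−1)^(i−1) binom(q,i) Sweep(Z, i 2^(−s))
```

By (3.1) and induction, `Visit` executes line 4 for the nodes of a subtree in decreasing order. Hence `Sweep` evaluates (2.1) at the states $\operatorname{rd}(\hat{\mathbf x}_n)$, up to the errors of `Adjoint`.

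Fewer than $N/d^e$ nodes $n>0$ have $e(n)=e$, and each of them satisfies $n-\pi(n)\le(d-1)d^e$. Every edge is crossed twice. Therefore,

$$\text{one sweep makes at most } 2(d-1)hN \text{ calls to } \mathtt{Step} \text{ and } N \text{ calls to } \mathtt{Adjoint}. \tag{4.1}$$

### 4.2. Regularity assumptions

**Assumption 1.** *There are a norm $\|\cdot\|$ on $\mathbb C^M$ and constants $0<\rho\le R$, $K\ge1$, $\gamma\ge0$, and $L\ge\max\{2,M,m,N,K,R,1/\rho\}$ with the following properties. Write $\mathfrak B_n:=\{\mathbf u\in\mathbb C^M:\|\mathbf u-\bar{\mathbf u}_n\|<\rho\}$.*

1. *$\|\bar{\mathbf u}_n\|\le R$ for all $n$, and $L^{-1}\|\mathbf u\|_\infty\le\|\mathbf u\|\le L\|\mathbf u\|_\infty$ for all $\mathbf u$.*
2. *$S_n$, $\mathbf B_n$, $\mathbf a_n$, and $\mathbf b_n$ extend holomorphically to $\mathfrak B_{n-1}$. The entries of the last three are bounded by $L$ there.*
3. *For $0\le i<n\le N$ and any points $\mathbf v_l\in\mathfrak B_l$, the induced norm satisfies*
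$$\|\mathbf A_n(\mathbf v_{n-1})\cdots\mathbf A_{i+1}(\mathbf v_i)\|\le K2^{\gamma(n-i)}.$$

**Assumption 2.** *For grid points $\mathbf v\in\mathfrak B_{n-1}$, the entrywise error of $\mathtt{Step}_n(\mathbf v)$ is at most $L2^{-p}$. The entrywise error of $\mathtt{Adjoint}_n(\mathbf v,\boldsymbol\lambda)$ is at most $L2^{-p}(1+\|\boldsymbol\lambda\|_\infty)$.*

The steps may be noninvertible or unstable, and they may depend on $n$ arbitrarily. For a tolerance $\varepsilon\in(0,1]$, define

$$
\kappa:=\frac{KR}{\rho},\qquad H:=2^{\gamma N}L,\qquad w:=\Big\lceil\log\frac H\varepsilon\Big\rceil,\qquad t_0:=\frac1{8h\kappa}. \tag{4.2}
$$

Only $\kappa$ will affect the number of steps. The constants $L$ and $\gamma$ affect only the word length. The term $\gamma N$ in $w$ accounts for the digits that an unstable simulation can lose with any method.

Define the *residuals* of a sequence $(\mathbf v_l)$ by $\mathbf r_0:=\mathbf v_0-\mathbf u_0$ and $\mathbf r_l:=\mathbf v_l-S_l(\mathbf v_{l-1})$.

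**Lemma 4.1.** *Suppose Assumption 1 holds. Let $(\mathbf v_l)$ and $(\mathbf v_l')$ have residuals $(\mathbf r_l)$ and $(\mathbf r_l')$, and suppose that $\mathbf v_l,\mathbf v'_l\in\mathfrak B_l$ for $l<n$. Then*

$$\|\mathbf v_n-\mathbf v_n'\|\le K\sum_{i=0}^n2^{\gamma(n-i)}\|\mathbf r_i-\mathbf r_i'\|.$$

*Proof.* We have $\mathbf v_l-\mathbf v'_l=\bar{\mathbf A}_l(\mathbf v_{l-1}-\mathbf v'_{l-1})+\mathbf r_l-\mathbf r_l'$, where $\bar{\mathbf A}_l$ is the average of $\mathbf A_l$ over the segment from $\mathbf v'_{l-1}$ to $\mathbf v_{l-1}$. The balls are convex, so a product of consecutive $\bar{\mathbf A}_l$ is an average of products covered by condition 3. Unrolling the recursion gives the bound. ∎

**Lemma 4.2.** *Suppose Assumption 1 holds and $\mathbf v_n\in\mathfrak B_n$ for all $n$. If $\mathbf a_n$ and $\mathbf b_n$ in (2.1) are replaced by any vectors with entries bounded by $\sigma$, then*

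$$\|\boldsymbol\lambda_n\|_\infty\le H^5\sigma\qquad\text{and}\qquad\|(\mathbf g_1,\dots,\mathbf g_N)\|_2\le H^9\sigma.$$

*In particular, $G$ is holomorphic on $\mathfrak B_0\times\cdots\times\mathfrak B_{N-1}$, and $\|G\|_2\le H^{10}$ there.*

*Proof.* By conditions 1 and 3, every product of consecutive Jacobians, including the empty one, has entries bounded by $L^2K2^{\gamma N}\le H^3$. The vector $\boldsymbol\lambda_n$ is a sum of at most $N$ transposed products applied to the source vectors. Thus $\|\boldsymbol\lambda_n\|_\infty\le NMH^3\sigma\le H^5\sigma$. It follows that $\|\mathbf g_n\|_\infty\le\sigma+MLH^5\sigma\le H^8\sigma$. To conclude, use $\sqrt{mN}\le H$, and take $\sigma=L$ for the last claim. ∎

### 4.3. Error and cost of the gradient

The first estimate shows that the sketched states stay in the tube for a disk of couplings whose radius is only logarithmically small in $N$. The reason is that each state has suffered at most $h$ perturbations.

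**Proposition 4.3.** *Suppose Assumption 1 holds. For complex $t$ with $|t|<t_0$, the states (3.2) are well defined, holomorphic in $t$, and satisfy $\|\mathbf x_n(t)-\bar{\mathbf u}_n\|\le\rho/4$. Consequently,*

$$\mathcal G(t):=G(\mathbf x_0(t),\dots,\mathbf x_{N-1}(t))$$

*is holomorphic for $|t|<t_0$, with $\|\mathcal G(t)\|_2\le H^{10}$ and $\mathcal G(0)=\nabla F(\mathbf Z)$.*

*Proof.* Fix $n$ and let $0=n_0<n_1<\dots<n_J=n$ be its path, so that $J\le h$. List the states met while evaluating (3.2) along this path as $\mathbf v_0,\dots,\mathbf v_n$, with $\mathbf v_{n_j}=\mathbf x_{n_j}$. The residuals of this sequence vanish, except for

$$\mathbf r_{n_j}=t\,\omega_{n_j}\mathbf v_{n_{j-2}},\qquad 2\le j\le J. \tag{4.3}$$

Since $n$ lies in the subtree of $n_j$, (3.1) gives

$$2^{\gamma(l-n_j)}\omega_{n_j}\le1\qquad\text{for } n_j\le l\le n. \tag{4.4}$$

We show by induction on $l$ that $\mathbf v_l$ is holomorphic in $t$ and lies within $\rho/4$ of $\bar{\mathbf u}_l$. This is clear for $l=0$. If it holds before $l$, then $\mathbf v_l$ is defined and holomorphic, and all earlier states have norm at most $2R$. Apply Lemma 4.1 with the true trajectory as the second sequence. By (4.3) and (4.4),

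$$\|\mathbf v_l-\bar{\mathbf u}_l\|\le Kh|t|\cdot2R\le\rho/4 .$$

At $t=0$, all residuals vanish. The claims about $\mathcal G$ now follow from Lemma 4.2. ∎

The division by $t$ in `Pop` might appear to amplify errors at every level. It does not, because Lemma 3.1 is exact. Only the errors made along a single root path affect a given state.

**Proposition 4.4.** *Suppose Assumptions 1 and 2 hold, $t=i2^{-s}<t_0$, and $2^p\ge H^{20}$. Then every call made by `Sweep` has its state argument in the tube, $\|\hat{\mathbf x}_n\|\le2R$, $\|\boldsymbol\lambda\|_\infty\le H^7$ throughout, and*

$$\|\mathtt{Sweep}(\mathbf Z,t)-\mathcal G(t)\|_2\le H^{20}2^{-p}.$$

*Proof.* Put $\delta:=2H^42^{-p}$. Then $3\delta\le\rho/4$, and rounding moves a vector by at most $L2^{-p}\le\delta$ in norm.

*States.* Fix a path and the sequence $(\mathbf v_l)$ from the previous proof. Let $(\hat{\mathbf v}_l)$ be its computed counterpart. We show by induction that $\|\hat{\mathbf v}_l-\mathbf v_l\|\le2\delta$.

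If this holds before $l$, then the earlier computed states and their roundings lie within $\rho/2$ of the true trajectory. By condition 3, each $S_i$ is $H$-Lipschitz on its ball. Hence, for $1\le i\le l$,

$$\|\mathtt{Step}_i(\operatorname{rd}\hat{\mathbf v}_{i-1})-S_i(\hat{\mathbf v}_{i-1})\|\le L^22^{-p}+HL2^{-p}\le2H^22^{-p}.$$

The initial rounding obeys the same bound. The residuals of $(\hat{\mathbf v}_l)$ consist of these errors and the terms (4.3), with $\hat{\mathbf v}$ in place of $\mathbf v$. Lemma 4.1, (4.4), and $\kappa\ge K$ give

$$\|\hat{\mathbf v}_l-\mathbf v_l\|\le NH\cdot2H^22^{-p}+Kht_0\cdot2\delta\le\delta+\delta/4 .$$

This closes the induction.

*Effect on the gradient.* Let $\mathbf V=(\mathbf x_n(t))_n$ and $\tilde{\mathbf V}=(\operatorname{rd}\hat{\mathbf x}_n)_n$. Corresponding members differ by at most $3\delta$. Thus $\zeta\mapsto G(\mathbf V+\zeta(\tilde{\mathbf V}-\mathbf V))$ is holomorphic and bounded by $H^{10}$ for $|\zeta|<\rho/(4\delta)$, a disk that contains $\zeta=1$. The Schwarz lemma yields

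$$\|G(\tilde{\mathbf V})-G(\mathbf V)\|_2\le2H^{10}\cdot4\delta/\rho\le16H^{15}2^{-p}.$$

*Adjoints.* The exact adjoints at $\tilde{\mathbf V}$ have entries bounded by $H^6$. Suppose that the adjoints computed so far differ from them by at most $1$ in each entry. By Assumption 2, the errors committed so far, including those of the current call, are at most $\sigma:=H^82^{-p}$.

The difference between the computed and exact quantities solves (2.1) with these errors as sources. By Lemma 4.2, the next adjoint is in error by at most $H^{13}2^{-p}\le1$, so the induction continues. The same lemma shows that the output differs from $G(\tilde{\mathbf V})$ by at most $H^{17}2^{-p}$. Finally, $16H^{15}+H^{17}\le H^{20}$. ∎

We can now prove the main result.

**Theorem 4.5.** *Suppose Assumptions 1 and 2 hold. Let $\varepsilon\in(0,1]$, $2\le d\le N$, and $1\le q\le h$, and set*

$$
s=\Big\lceil\log(128hq\kappa)+\frac1q\log\frac{2H^{10}}\varepsilon\Big\rceil,\qquad p=\Big\lceil q+\log\frac{2H^{20}}\varepsilon\Big\rceil . \tag{4.5}
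$$

*Then $\|\mathtt{Gradient}(\mathbf Z)-\nabla F(\mathbf Z)\|_2\le\varepsilon$. The algorithm makes at most $2(d-1)hqN$ calls to `Step` and $qN$ calls to `Adjoint`, all at precision $p=\mathcal O(w)$. It stores*

$$\mathcal O\Big(Mh\Big(\frac wq+\log(2h\kappa)\Big)+mNw\Big)\ \text{ bits}.$$

*The implied constants are absolute.*

*Proof.* Put $\theta=2^{-s}$. By (4.5),

$$\frac{2q\theta}{t_0}=16hq\kappa\theta\le\frac18\Big(\frac\varepsilon{2H^{10}}\Big)^{1/q}. \tag{4.6}$$

In particular, all the nodes $i\theta$ lie in $[0,t_0/2]$. On this interval, Proposition 4.3 and Cauchy's estimate give $\|\mathcal G^{(q)}\|_2\le q!\,H^{10}(2/t_0)^q$. The integral formula for a $q$th forward difference reads

$$
\mathcal G(0)-\sum_{i=1}^q(-1)^{i-1}\binom qi\mathcal G(i\theta)=(-1)^q\int_{[0,\theta]^q}\mathcal G^{(q)}(\tau_1+\dots+\tau_q)\,\mathrm d\tau .
$$

Since $q!\le q^q$, the right-hand side has norm at most $H^{10}(2q\theta/t_0)^q\le\varepsilon/2$. The absolute values of the weights sum to less than $2^q$. By Proposition 4.4, replacing $\mathcal G(i\theta)$ by the computed sweeps adds at most $2^qH^{20}2^{-p}\le\varepsilon/2$. This proves the error bound. The call counts follow from (4.1).

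For the storage, note that $q\le h\le w$ and $\gamma N\le w$. By Proposition 4.4, all stored numbers have $\mathcal O(w)$ integer bits. By Lemma 3.1, the registers have at most

$$p+h(s+1)+2\gamma N=\mathcal O\big(hw/q+h\log(2h\kappa)\big)$$

fractional bits. All other vectors have $p$ fractional bits. The sum in line 10 is accumulated exactly, one sweep at a time. The current node determines its whole path, so the traversal needs only $\mathcal O(\log N)$ further bits. ∎

Apart from the calls, a sweep performs $\mathcal O(N)$ vector updates at the register length.

**Corollary 4.6** (constant state storage). *Suppose Assumptions 1 and 2 hold. The gradient can be computed to accuracy $\varepsilon$ with four vectors of length $M$ and $\mathcal O(mNw)$ further bits, in each of the following ways.*

1. *For any $\eta\in(0,1]$: with $\mathcal O(w/\eta)$ bits per entry and $\mathcal O(\kappa^\eta N(\log N)^{2+\eta})$ calls.*
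2. *For any $1\le k\le\log N$: with $\mathcal O(kw+\log N\cdot\log(\kappa\log N))$ bits per entry and $\mathcal O(N(\log N)^2/k)$ calls.*

*Proof.* For the first claim, take $d=\min\{N,\lceil(\kappa\log N)^\eta\rceil\}$ and $q=h$. The call count follows from $d-1\le(\kappa\log N)^\eta$ and $h\le2\log N$. If $d=N$, then $h=1$ and $\log(2\kappa)=\mathcal O(w)$. Otherwise,

$$h\le\frac{2\log N}{\eta\log(\kappa\log N)}\qquad\text{and}\qquad\log(2h\kappa)\le3\log(\kappa\log N),$$

so $h\log(2h\kappa)\le6w/\eta$. For the second claim, take $d=2$ and $q=\lceil h/k\rceil$. ∎

*Remark 4.7.* The number of calls does not depend on $\varepsilon$. Tightening the gradient tolerance in an inexact trust-region method, such as that of [19], therefore only lengthens the words. For a static control $\mathbf z_n\equiv\mathbf z$, the vectors $\mathbf g_n$ can be summed as they are produced. The storage term $mNw$ then becomes $mw$.

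### 4.4. An amortized approach

During optimization, the coupling error changes slowly with the control. It therefore suffices to extrapolate occasionally and reuse the correction. This is the anchoring device of variance-reduced gradient methods [14]. We now write $\mathcal G(\mathbf Z,t)$ for the function in Proposition 4.3.

**Algorithm 4.2** Sketched gradient descent.

**Input:** Initial control $\mathbf Z^{(0)}$, a power of two $\Lambda$, and the parameters (4.5) with $q=h$
**Output:** Iterates $\mathbf Z^{(k)}$
**Storage:** As for Algorithm 4.1

```
1: for k ← 0, 1, 2, ... do
2:     y ← Sweep(Z^(k), 2^(−s))
3:     if h divides k then D ← Gradient(Z^(k)) − y
4:     g^(k) ← y + D
5:     Z^(k+1) ← Z^(k) − g^(k) / Λ
```

The update in line 5 is exact in fixed-point arithmetic. The iterates have $\mathcal O(w)$-bit entries if $\mathbf Z^{(0)}$ does, they remain bounded by $L$, and $1/L\le\Lambda\le L$.

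**Theorem 4.8.** *Let the iterates lie in a convex set $\mathfrak Z_0$ on which $F\ge F_*$ and Assumptions 1 and 2 hold with common constants. Suppose that*

$$\|\mathcal G(\mathbf Z,t)-\mathcal G(\mathbf Z',t)\|_2\le\Lambda\|\mathbf Z-\mathbf Z'\|_2\qquad\forall\,\mathbf Z,\mathbf Z'\in\mathfrak Z_0,\ |t|<t_0. \tag{4.7}$$

*Then the first $I$ iterations use at most $2I+h$ sweeps, and*

$$\frac1I\sum_{k<I}\|\nabla F(\mathbf Z^{(k)})\|_2^2\le\frac{3\Lambda(F(\mathbf Z^{(0)})-F_*)}I+10\varepsilon^2 .$$

*Proof.* The number of sweeps is $I+h\lceil I/h\rceil\le2I+h$. Put $\theta=2^{-s}$. By (4.6), $2\theta/t_0\le1/(8h)$. Apply the Schwarz lemma in $t$ to the difference in (4.7). It shows that $\mathbf Z\mapsto\mathcal G(\mathbf Z,\theta)-\nabla F(\mathbf Z)$ is Lipschitz with constant $\Lambda/(8h)$.

Let $\mathbf e^{(k)}=\mathbf g^{(k)}-\nabla F(\mathbf Z^{(k)})$, and let $a$ be the largest multiple of $h$ not exceeding $k$. Theorem 4.5 and Proposition 4.4 give

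$$\|\mathbf e^{(k)}\|_2\le\frac\Lambda{8h}\|\mathbf Z^{(k)}-\mathbf Z^{(a)}\|_2+2\varepsilon\le\frac1{8h}\sum_{i=a}^{k-1}\|\mathbf g^{(i)}\|_2+2\varepsilon .$$

Set $E=\sum_{k<I}\|\mathbf e^{(k)}\|_2^2$ and $Q=\sum_{k<I}\|\nabla F(\mathbf Z^{(k)})\|_2^2$. Squaring, using the Cauchy–Schwarz inequality, and summing, we obtain

$$E\le\frac1{32}\sum_{k<I}\|\mathbf g^{(k)}\|_2^2+8I\varepsilon^2\le\frac{Q+E}{16}+8I\varepsilon^2 .$$

Hence $15E\le Q+128I\varepsilon^2$. By (4.7) at $t=0$, the gradient $\nabla F$ is $\Lambda$-Lipschitz, so

$$F(\mathbf Z^{(k+1)})\le F(\mathbf Z^{(k)})-\frac{\|\nabla F(\mathbf Z^{(k)})\|_2^2-\|\mathbf e^{(k)}\|_2^2}{2\Lambda}.$$

Summing gives $Q-E\le2\Lambda(F(\mathbf Z^{(0)})-F_*)$. Eliminating $E$ yields $7Q\le15\Lambda(F(\mathbf Z^{(0)})-F_*)+64I\varepsilon^2$. ∎

For $I\ge h$ and the parameters of Corollary 4.6(1), an iteration thus costs $\mathcal O(\kappa^\eta N(\log N)^{1+\eta})$ calls on average. With $d=2$, it costs $\mathcal O(N\log N)$ calls, as with logarithmic checkpointing, but needs only $\mathcal O(w+\log N\cdot\log(\kappa\log N))$ bits per entry.

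## 5. Optimal control of evolution equations

We now verify Assumption 1 with $\kappa$ independent of the discretization. Let $\delta t=T/N$. We say that the data are *polynomially bounded* if the following holds. The meshes are shape regular, the costs are polynomials of bounded degree in the states, and all coefficients, their control derivatives, the controls, $m$, $1/\delta t$, and the inverse element diameters are bounded by a fixed power of $MN$. Assumption 2 is a requirement on the solver and is retained.

### 5.1. Linear state equations

Suppose that $S_n$ is affine in the state, with any smooth dependence on the control, and that $\varphi_n$ is polynomial in the state. All functions in condition 2 are then entire, so we may take $\rho=R$. If the steps are contractions in one norm, then $K=1$, $\gamma=0$, and $\kappa=1$. For a stable discretization with polynomially bounded data, $w=\mathcal O(\log(MN/\varepsilon))$.

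*Parabolic problems.* The scheme in [19, sect. 5] has $\mathbf A_n=(\mathbf M+\delta t\,\mathbf K_n)^{-1}\mathbf M$. Here $\mathbf M$ is the mass matrix, and $\mathbf K_n$ has positive semidefinite symmetric part. Testing the step with its solution gives $\|\mathbf A_n\|_{\mathbf M}\le1$, however roughly $\mathbf K_n$ varies with $n$.

Condition (4.7) also holds for this problem. Choose coordinates in which $\|\mathbf Z\|_2$ is the discrete $L^2$ norm of the control. Let the cost be $\frac\alpha2\|\mathbf Z\|_2^2+\frac{\delta t}2\sum_n\|\mathbf u_n-\mathbf y_n\|_{\mathbf M}^2$. Let $C$ bound the norms of the constant Jacobians $\mathbf J_n=\partial\bar{\mathbf u}_n/\partial\mathbf Z$, from $\|\cdot\|_2$ to $\|\cdot\|_{\mathbf M}$. Then

$$\mathcal G(\mathbf Z,t)=\alpha\mathbf Z+\delta t\sum_n\mathbf J_n^\top\mathbf M\big(S_n(\mathbf x_{n-1}(t),\mathbf z_n)-\mathbf y_n\big).$$

The states along every path are affine in $\mathbf Z$. By (4.3), the largest norm $C'$ of their linear parts, including one further step, satisfies $C'\le C+h|t|C'$. So $C'\le8C/7$, and any $\Lambda\ge\alpha+\frac87C^2T$ is admissible.

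*Waveform inversion.* Consider $\mathbf M(\mathbf z)\ddot{\mathbf u}+\mathbf C(\mathbf z)\dot{\mathbf u}+\mathbf K(\mathbf z)\mathbf u=\mathbf y(t)$, with $\mathbf M,\mathbf K$ symmetric positive definite and $\mathbf C$ positive semidefinite. The matrix $\mathbf C$ may represent attenuation and absorbing boundaries. The implicit midpoint step for $(\mathbf u,\dot{\mathbf u})$ is the Cayley transform of an operator that is dissipative in the energy norm. It is therefore a contraction, and again $\kappa=1$.

No compressibility is involved. For example, a cyclic shift with $N\le M$ has $\kappa=1$, although its states can be orthonormal. Every rank-$r$ approximation of that state matrix has squared Frobenius error at least $N-r$.

### 5.2. Discretization of the Navier–Stokes equations

Let $\Omega$ be a bounded Lipschitz domain in two or three dimensions, with a Dirichlet boundary of positive measure. The rest of the boundary may be an outflow. Let $X$ be a conforming finite element velocity space of dimension $M$, with its nodal basis. Let $V\subset X$ consist of the discretely divergence-free functions that vanish on the Dirichlet boundary.

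Write the velocity as $\ell_n+u_n$, where $\ell_n\in X$ lifts the boundary data and $u_n\in V$. The implicit Euler step is

$$
\frac{(u_n-u_{n-1},\psi)}{\delta t}+\nu(\nabla u_n,\nabla\psi)+\big((\ell_n+u_n)\cdot\nabla(\ell_n+u_n),\psi\big)=(\xi_n,\psi)\qquad\forall\,\psi\in V. \tag{5.1}
$$

The lifting $\ell_n$ and the forcing $\xi_n\in V$ are affine in $\mathbf z_n$, and $\xi_n$ absorbs the linear terms of the lifting. For Dirichlet control, as in the rotating cylinder of [19, sect. 6.2], we let $\mathbf z_n$ contain both the current and the previous boundary value. The gradient with respect to a boundary value is then the sum of two computed entries.

Let $P$ be the $L^2$ projection of $X$ onto $V$, and put $|v|_1:=\nu^{1/2}\|\nabla v\|_{L^2}$ on $V$. We equip the complexification of $X$ with the norm

$$\|u\|:=|Pu|_1+\|u-Pu\|_{L^2}.$$

The step (5.1) is defined for $u_{n-1}\in X$ and depends only on $Pu_{n-1}$. Thus rounded states need not be divergence free.

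### 5.3. Stability estimates

The following argument is a discrete form of the smoothing method of Fujita and Kato [8]. It uses no elliptic regularity.

**Theorem 5.1.** *Suppose that the data are polynomially bounded, and that a solution of (5.1) with $\bar u_0\in V$ satisfies $\|\ell_n\|_{H^1}+|\bar u_n|_1\le R$ for all $n$, where $R\ge1$. There is a constant $C_1$, depending only on $\Omega$, its Dirichlet boundary, $\nu$, and $R$, with the following property. If $\delta t\le(4C_1)^{-4}$, then Assumption 1 holds with*

$$\rho=1,\qquad K=2,\qquad \gamma=(16C_1)^4\,\delta t/\ln2,$$

*and with $L$ polynomial in $MN$. Hence $\kappa=2R$ and $w=\mathcal O(T+\log(MN/\varepsilon))$.*

*Proof.* Define the self-adjoint operator $\mathcal A$ on $V$ by $(\mathcal Av,\psi)=\nu(\nabla v,\nabla\psi)$, and put $\mathcal R=(I+\delta t\mathcal A)^{-1}$. For $a,b\in X$, define $\mathcal N(a,b)\in V$ by $(\mathcal N(a,b),\psi)=(a\cdot\nabla b,\psi)$. All forms are extended multilinearly to complex arguments.

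*Smoothing.* Let $\psi\in V$ have unit $L^2$ norm, and put $\chi=\mathcal A^{1/2}\mathcal R^k\psi$ with $k\ge1$. Since $(1+\delta t\lambda)^k\ge1+k\delta t\lambda$ for $\lambda\ge0$, we have $\|\chi\|_{L^2}\le(k\delta t)^{-1/2}$ and $|\chi|_1\le(k\delta t)^{-1}$. The Hölder, Sobolev, and Poincaré inequalities give

$$
|(\mathcal N(a,b),\chi)|\le\|a\|_{L^6}\|\nabla b\|_{L^2}\|\chi\|_{L^2}^{1/2}\|\chi\|_{L^6}^{1/2}\le C(k\delta t)^{-3/4}\|a\|_{H^1}\|b\|_{H^1}.
$$

The supremum of the left-hand side over $\psi$ is $|\mathcal R^k\mathcal N(a,b)|_1$.

Let $\mathfrak D_n=\{v\in V:|v-\bar u_n|_1\le2R+2\}$. We can therefore choose $C_1$ so that, for all $v\in\mathfrak D_n$, $y\in V$, and $k\ge1$,

$$
\big|\mathcal R^k\big(\mathcal N(\ell_n+v,y)+\mathcal N(y,\ell_n+v)\big)\big|_1\le C_1(k\delta t)^{-3/4}|y|_1 . \tag{5.2}
$$

*Holomorphy.* With $u_{n-1}=u$, equation (5.1) says that $u_n$ is a fixed point of

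$$\Phi(v)=\mathcal R\big(Pu+\delta t\,\xi_n-\delta t\,\mathcal N(\ell_n+v,\ell_n+v)\big).$$

By (5.2), $\Phi$ is Lipschitz on $\mathfrak D_n$ with constant $C_1\delta t^{1/4}\le1/4$. If $\|u-\bar u_{n-1}\|<1$, then

$$|\Phi(\bar u_n)-\bar u_n|_1=|\mathcal RP(u-\bar u_{n-1})|_1<1 .$$

Hence $\Phi$ is a contraction of $\mathfrak D_n$ into itself. This ball contains $Pu$, so the fixed-point iteration started there converges, uniformly in $u$. Its iterates are polynomials in $u$. Their limit $S_n(u)$ is therefore holomorphic.

*Products of Jacobians.* Take arbitrary points in the balls $\mathfrak B_l$, and let $v_l\in\mathfrak D_l$ be the image under $S_l$ of the point in $\mathfrak B_{l-1}$. For $y_i\in X$, the vectors $y_l=\mathbf A_ly_{l-1}$ with $l>i$ lie in $V$ and satisfy

$$y_l=\mathcal RPy_{l-1}-\delta t\,\mathcal R\big(\mathcal N(\ell_l+v_l,y_l)+\mathcal N(y_l,\ell_l+v_l)\big).$$

Unrolling this recursion and applying (5.2) gives

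$$|y_n|_1\le\|y_i\|+C_1\delta t\sum_{l=i+1}^n\big((n-l+1)\delta t\big)^{-3/4}|y_l|_1 .$$

Put $\mu=(16C_1)^4$ and $Y=\max_{n>i}e^{-\mu(n-i)\delta t}|y_n|_1$. Separate the term $l=n$ and compare the remaining sum with an integral. This yields

$$
Y\le\|y_i\|+C_1Y\Big(\delta t^{1/4}+\int_0^\infty\tau^{-3/4}e^{-\mu\tau}\,\mathrm d\tau\Big)\le\|y_i\|+\frac Y2 ,
$$

because the integral equals $\Gamma(1/4)\mu^{-1/4}\le4\mu^{-1/4}$. Thus $Y\le2\|y_i\|$, which is condition 3.

*Remaining bounds.* Inverse inequalities give the norm equivalence in condition 1 with a polynomial constant. Differentiating $v=\Phi(v)$ with respect to the control gives $\mathbf B_n=(I-\Phi')^{-1}\partial_{\mathbf z}\Phi$, where the inverse has norm at most $4/3$. So $\mathbf B_n$ is holomorphic and polynomially bounded. The chain rule gives the same for $\mathbf a_n$ and $\mathbf b_n$. ∎

The bound $R$ is a hypothesis on the trajectory at the given control, and it can be checked during the forward solve. Fix $\Omega$, $\nu$, $R$, and $\eta$. Under the hypotheses of Theorem 5.1 and Assumption 2, Corollary 4.6 computes the flow control gradient to accuracy $\varepsilon$ in $\mathcal O(N(\log N)^{2+\eta})$ steps. It holds four velocity vectors with $\mathcal O(T+\log(MN/\varepsilon))$ bits per entry, whatever the rank of the flow.
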